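# The Reach of Screening at the Margin: Optimal Bands under Uncertain Prevalence and Imperfect Tests

Claude

*Autonomous unpublished manuscript*

## Abstract

A program that allocates a scarce resource by predicted risk can often verify the needs of a few candidates first. Cortes-Gomez, Dulce Rubio, Patiño and Wilder showed that, in a continuum population, it should verify a band of risk scores around the allocation cutoff. Zhang et al. proved a finite-population counterpart. Both results concern perfect tests, known and independent risks, and the expected number of vulnerable units served. We prove a dominance theorem: every screening set can be replaced by a lottery over bands at the margin that serves stochastically more vulnerable units, conditionally on every value of the population's prevalence. Bands are therefore exactly optimal for every monotone objective, even when all risk scores share a random log-odds error of arbitrary distribution. We then study imperfect tests with independent units. In the continuum, a band is optimal for every test. In finite populations where several groups share the resource, a test guarantees an optimal band if and only if each of its outcomes is either conclusive or uninformative. For every test, the best band of $m$ units is within $\sqrt{m/(8\pi)}+1$ units of the best sequential policy. For a fixed Gaussian test, this loss is bounded by a constant.

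## 1 Introduction

Social and humanitarian programs combine two sources of information. A predictive model ranks the whole population cheaply, and a field visit establishes the condition of one unit at a much higher cost. Visits are scarce and often have to be scheduled together, so the program must decide in advance which part of the ranking to examine.

Cortes-Gomez et al. [1, Theorem 1] give a simple answer: serve the highest-risk units directly, screen the band just below them, and leave the rest. Their budgets hold in expectation over a continuum of units. Zhang et al. [2, Theorem 5] show that consecutive ranks remain optimal for finitely many independent units and hard budgets.

These results leave three questions open. First, a model may estimate relative risks well and still misjudge the overall level of need. A shared error of this kind makes the units dependent. Second, a program may care about recall, or about the probability of reaching a target, rather than an expected count. Third, visits can be inconclusive or wrong. Estimation error and imperfect screening are the two directions proposed in [1].

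We determine how far the band structure extends in these directions. The paper makes four contributions.

- **Dominance.** With perfect tests, every screening set is stochastically dominated by a lottery over bands containing the allocation cutoff. One lottery works for all prevalence distributions and all monotone objectives (Theorem 1). This gives an exact polynomial-time algorithm for each of these problems.
- **Arbitrary tests in the continuum.** The three-region policy of [1] is optimal for every test, every risk distribution and all budgets (Theorem 2).
- **A characterization in finite populations.** We identify exactly the tests for which a band is always optimal, whatever other groups compete for the resource (Theorem 3).
- **The cost of using one band.** The sharp $\sqrt{m/(8\pi)}$ bound of [2] extends from perfect tests to all tests, and it improves to a constant for tests with smooth posteriors (Theorem 4).

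## 2 Related work

The closest work is that of Zhang et al. [2]. For independent statuses and expected hits, they prove that a block of consecutive ranks is optimal. They also show that its value is unimodal in its position, and they treat log-concave mixtures of cutoffs. Their proof exchanges a skipped rank with either endpoint of the screening set and uses log-concavity to show that one exchange does not hurt. We use the same two exchanges. What is new in Theorem 1 is that one randomization between them improves the entire distribution of hits at every prevalence. What is new in Theorem 3(i) is that the exchange survives inconclusive tests and arbitrary independent competitors.

The objectives $\mathbb E\,u(H,N)$ below also come from [2], where a *sequential* policy is shown to maximize all of them under any order-preserving dependence. For one round of screening, order preservation is too weak to make bands optimal (Section 6).

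Testing at intermediate risk is a classical principle of medical decision making [3], and Liu et al. [4] study it with a limited supply of gold-standard tests. Cai et al. [5] allow general signals under a budget that holds in expectation, and compute screening policies by linear programming. Theorem 2 gives the explicit form of the solution when a common test is applied to a binary status. Grabchak et al. [6] study selection after all units have been tested imperfectly. Beyhaghi et al. [7] study optional inspection with costs in place of a quota.

## 3 Setup: Hard Budgets and Uncertain Prevalence

There are $n$ units with latent statuses $Y_i\in\{0,1\}$. Unit $i$ is *vulnerable*, or *positive*, if $Y_i=1$. A two-stage policy screens a set $S$ of $m$ units, observes the results, and allocates the resource to $k$ units, screened or not. Here $1\le m,k\le n$, and policies may randomize. Requiring both budgets to be spent loses nothing, since information can be ignored and extra allocations do no harm. Let $H$ be the number of vulnerable units served, or *hits*, and let $N=\sum_iY_i$.

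**Uncertain prevalence.** Units have known weights $w_1\ge\dots\ge w_n>0$, and

$$
\mathbb P(Y=y)=g\Big(\sum_i y_i\Big)\prod_{i=1}^n w_i^{y_i}. \tag{1}
$$

The function $g\ge0$ is arbitrary, subject to normalization. Thus $N$ may have any distribution, and given $N$ the statuses follow the conditional Bernoulli law [8]. Three cases are of particular interest.

- Independent units with risks $\mu_i\in(0,1)$ correspond to $w_i=\mu_i/(1-\mu_i)$ and constant $g$.
- Suppose the units are independent given a shared error $\xi$, with log-odds $\log w_i+\xi$. For any distribution of $\xi$, (1) holds with $g(\nu)=\mathbb E\big[e^{\nu\xi}/\prod_i(1+e^\xi w_i)\big]$.
- If the total $N$ is known, $g$ is supported on one point.

**Objectives.** We allow any objective $\mathbb E\,u(H,N)$ with $u$ nondecreasing in its first argument. Examples are expected hits, expected recall and $\mathbb P(H\ge h)$. One policy *dominates* another if it has at least as large a value of $\mathbb P(H\ge h,\,N=\nu)$ for every $h$, $\nu$ and $g$. It is then at least as good for every such objective.

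**Bands.** A *band* is a set $B_j=\{j+1,\dots,j+m\}$ with $0\le j\le n-m$. It is *at the margin* if it contains rank $k$, the last rank served in the absence of screening.

Appendix A collects the notation, and Appendix B contains the full proofs.

## 4 Resource Allocation with Screening

Sections 4.1 and 4.2 assume that screening reveals $Y_i$. Sections 4.3 and 4.4 allow imperfect tests.

### 4.1 Optimal Allocation after Screening

Given an ordered list of the unscreened units, the *priority rule* serves confirmed positives first, then follows the list, and serves confirmed negatives last. The following observation appears in the proof of [2, Theorem 1].

**Proposition 1 (Optimal Allocation Rule).** *Under (1), for any screening set, the priority rule that lists unscreened units by rank dominates every other allocation rule.*

With perfect tests, we therefore identify a screening set with the policy that screens it and then applies this rule.

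### 4.2 Optimal Screening Rule

**Theorem 1 (Dominance of Bands at the Margin).** *Under (1), every screening set $S$ of size $m$ is dominated by a lottery over bands at the margin. The lottery depends only on $S$, $k$ and the weights. Consequently, for every $g$ and every $u$ nondecreasing in its first argument, some band at the margin maximizes $\mathbb E\,u(H,N)$ over all two-stage policies.*

*Proof sketch.* Suppose that $a<b<c$, where $a$ and $c$ are screened and $b$ is not. Put $U=S\cup\{b\}$, and consider which member of $U$ to leave unscreened. Condition on the statuses outside $U$ and on the number $t$ of positives in $U$. This fixes $N$ and removes $g$ from the comparison.

*Step 1: The preferred status of the omitted unit changes once.* There is a $t^*$ such that a positive omitted unit is better for $t<t^*$ and a negative one is better for $t>t^*$. This holds for every realization.

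*Step 2: One coin matches this preference.* Omit $a$ with probability $\gamma$ and $c$ otherwise. For a suitable $\gamma$, the omitted unit is at least as likely as $b$ to be positive when $t<t^*$, and at most as likely when $t>t^*$.

*Step 3: Repetition ends at the margin.* Both outcomes shorten the span of the screening set, so repeating the exchange produces a band. Step 1 then lets us move that band to rank $k$. ∎

Because the lottery is the same for all $g$ and $u$, the theorem also applies when these are not known.

**Corollary 1 (Robust Screening).** *For any family of pairs $(g,u)$, the best worst-case value over randomized two-stage policies equals the best worst-case value over lotteries on the at most $m$ bands at the margin.*

**Remark 1.** The exchange can be carried out inside any subset of the population. If screening costs or quotas differ between regions, it therefore suffices to screen a band of each region's own ranking.

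### 4.3 Imperfect Screening

For the rest of Section 4, units are independent with known risks and the objective is expected hits. In finite populations, $1>\mu_1\ge\dots\ge\mu_n>0$.

A *test* returns an observation with density $f_Y$ with respect to some measure $\zeta$. Given $Y$, the observation is independent of everything else. Screening a unit of risk $p$ produces the posterior

$$
Q_p=\frac{pf_1}{pf_1+(1-p)f_0},
$$

and the optimal allocation serves the highest posteriors.

We begin with the continuum model of [1]. At most a fraction $\alpha$ of the population is screened and at most a fraction $\beta$ is served, both in expectation. Give each unit a rank in $[0,1]$ by decreasing risk, breaking ties at random, and let $\mu^\downarrow(r)$ be the risk at rank $r$. For

$$
x\in I=[\max(0,\beta-\alpha),\ \min(\beta,1-\alpha)],
$$

the *three-region policy at $x$* serves the ranks $[0,x)$ directly and screens the ranks $[x,x+\alpha]$. It spends the remaining budget $\beta-x$ on the highest posteriors in that band. Let $\bar V(x)$ be the mass of vulnerable units it serves.

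**Theorem 2 (Optimal Screening with an Arbitrary Test).** *For every test, every risk distribution and all $\alpha,\beta\in(0,1)$, the function $\bar V$ is continuous and concave on $I$. The three-region policy at any maximizer is optimal among all two-stage policies.*

For a perfect test,

$$
\bar V(x)=\min\Big\{\beta-x+\int_0^x\mu^\downarrow,\ \int_0^{x+\alpha}\mu^\downarrow\Big\}.
$$

The first term is nonincreasing and the second is nondecreasing. When $\alpha<\beta$ and $\alpha+\beta<1$, they meet where $x+\int_x^{x+\alpha}\mu^\downarrow=\beta$. This is the budget equation of [1, Theorem 1], with $x$ the mass above the screening band.

In a finite population the allocation threshold is random, and the answer depends on the test. Call a test a *verification test* if $f_0f_1(f_0-f_1)=0$ almost everywhere. Such a test reveals the status with some probability $\eta$, independent of the status, and otherwise reveals nothing.

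Let the population be divided into groups that share the allocation budget $k$. Each group has its own test and screens a prescribed number of its members. A band in a group consists of consecutive members of that group's risk ranking.

**Theorem 3 (Tests That Preserve Bands).**

1. *In every such population, some optimal two-stage policy screens a band in each group that uses a verification test. The other groups' tests may be arbitrary.*
2. *For every test that is not a verification test, there is a population with three groups whose unique optimal screening set is not a band in the group using that test.*

We refer to these as parts (i) and (ii). With one group and $\eta=1$, part (i) is the contiguity statement of [2, Theorem 5] for one cutoff.

### 4.4 Value of a Single Band

We now bound what is lost by using a band when all units share one arbitrary test. Let $V(S)$ be the expected hits from screening $S$, and let $V_{\rm band}=\max_jV(B_j)$. Let $V_{\rm seq}$ be the optimal value when $m$ distinct units are screened one at a time, with each choice depending on earlier results. Clearly $V_{\rm seq}\ge\max_SV(S)$.

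**Theorem 4 (Loss of the Best Band).** *The following bounds hold for all $n$, $m$, $k$ and all risks.*

1. *For every test, $V_{\rm seq}-V_{\rm band}\le\sqrt{m/(8\pi)}+1$.*
2. *Suppose that for each $p\in(0,1)$ the function $G_p(t)=\mathbb P(Q_p>t)$ is absolutely continuous, with $-G_p'\ge\kappa\,G_p(1-G_p)$ almost everywhere for some fixed $\kappa>0$. Then $V_{\rm seq}-V_{\rm band}\le\frac12+\frac1\kappa$.*
3. *If the observation is $\mathcal N(\delta Y,1)$ with $\delta>0$, then $V_{\rm seq}-V_{\rm band}\le\frac12+\delta e^{\delta^2/8}$.*

The leading constant in the first bound is sharp, because perfect tests attain it asymptotically [2, Theorem 4]. In contrast, with a Gaussian test and $\delta=2$, the best band loses fewer than four expected hits at any population size. The hypothesis of the second bound is a one-dimensional isoperimetric condition of Cheeger type [9].

For noisy binary tests, a loss of order $\sqrt m$ can occur even against two-stage policies.

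**Proposition 2 (Gaps under Binary Noise).** *Fix a binary test with sensitivity $s$ and false-positive rate $f$, where $0<f<s<1$. There are a constant $c>0$ and populations with arbitrarily large $m$ for which $\max_SV(S)-V_{\rm band}\ge c\sqrt m$.*

## 5 Computing the Optimal Band

Theorem 1 reduces a search over $\binom nm$ sets to at most $m$ evaluations. Write $e_z(A)$ for the coefficient of $X^z$ in $\prod_{i\in A}(1+w_iX)$.

For a band $B$, let $T_z$ consist of the first $(k-z)^+$ unscreened units, or all of them if there are fewer. Let $R_z$ contain the other unscreened units. Summing over the numbers of positives in $B$, $T_z$ and $R_z$ gives

$$
\mathbb E\,u(H,N)=\sum_{z,x,r}u\big(\min(z,k)+x,\ z+x+r\big)\,g(z+x+r)\,e_z(B)\,e_x(T_z)\,e_r(R_z).
$$

For each $z$, the coefficients and the sum take $O(n^2)$ arithmetic operations. An optimal policy for any given $g$ and $u$ is therefore found in $O(m^2n^2)$ operations. For a finite family of pairs $(g,u)$, the problem in Corollary 1 is then a linear program with at most $m+1$ variables.

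## 6 Examples

Two exact calculations show that neither (1) nor perfect screening can simply be dropped from Theorem 1.

**A reliable ranking is not enough.** Take $n=6$ and $m=k=3$. Let the set of vulnerable units be uniform on

$$
123,\ 124,\ 125,\ 126,\ 134,\ 135,\ 136,\ 145,\ 234,\ 235,\ 245.
$$

Moving a positive to a better rank never lowers the probability of a configuration. This is the order condition of [2], and it is all that the proof of Proposition 1 uses. Applying the priority rule gives the following values.

| Screening set | $\{1,2,3\}$ | $\{2,3,4\}$ | $\{3,4,5\}$ | $\{4,5,6\}$ | $\{2,4,5\}$ |
|---|---|---|---|---|---|
| $11\cdot\mathbb EH$ | 28 | 29 | 29 | 27 | **30** |

**Noise can make a gap optimal.** Take independent risks $(0.6,0.5,0.4)$, with $m=2$ and $k=1$. Use a test with sensitivity $0.85$ and false-positive rate $0.1$. The optimal allocation serves the best-ranked unit that tests positive, or the unscreened unit if none does. Hence

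$$
\begin{aligned}
V(\{1,2\})&=0.51+0.45\,(0.425+0.525\cdot0.4)=0.79575,\\
V(\{2,3\})&=0.425+0.525\,(0.34+0.6\cdot0.6)=0.7925,\\
V(\{1,3\})&=0.51+0.45\,(0.34+0.6\cdot0.5)=\mathbf{0.798}.
\end{aligned}
$$

## 7 Discussion and Limitations

With reliable verification and correct relative odds, screening a band at the margin requires no assumption about prevalence or about the program's attitude to risk. These affect only which band to choose. With noisy tests, a band can be strictly suboptimal in a finite population, but its loss per screened unit vanishes as the screening budget grows.

The extensions are proved separately. Theorem 1 assumes perfect tests, while Theorems 2–4 assume independent units and the expected-hits objective. Model (1) covers a shared calibration error, but not errors in the relative odds. Finally, Theorem 3(ii) uses competing groups, so it does not classify tests for a population with a single group. In that setting bands are optimal for verification tests and can fail for every binary test in Proposition 2. Whether they are exactly optimal for Gaussian tests remains open.

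## A Notation

| Symbol | Meaning |
|---|---|
| $m,\ k$ | Screening and allocation budgets in a finite population |
| $\alpha,\ \beta$ | The same budgets in the continuum |
| $H,\ N$ | Vulnerable units served, and vulnerable units in total |
| $w_i,\ g$ | Weights and prevalence factor in (1) |
| $B_j$ | The band $\{j+1,\dots,j+m\}$ |
| $e_z(A)$ | Elementary symmetric polynomial of degree $z$ in the weights of $A$ |
| $Q_p,\ G_p$ | Posterior from screening at risk $p$, and its survival function |
| $P_i$ | Final posterior of unit $i$, equal to $\mu_i$ if it is unscreened |
| $\Phi,\ \varphi$ | Standard normal distribution function and density |

## B Proofs

### B.1 Preliminaries

We use two standard consequences of log-concavity.

**Lemma 1.**

*(a) Let $A$ be a finite list of positive weights, and let $(A,w)$ denote this list with $w$ appended. If $w\ge w'>0$, then for every integer $z$,*

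$$
e_{z+1}(A,w)\,e_z(A,w')\ge e_z(A,w)\,e_{z+1}(A,w').
$$

*(b) Let $J$ and $J'$ be sums of $L$ independent Bernoulli variables, with parameters $r_i\le r_i'$ respectively. For every integer $z$,*

$$
\mathbb P(J=z-1)\,\mathbb P(J'=z)\ge\mathbb P(J=z)\,\mathbb P(J'=z-1).
$$

*Proof.* Since $e_z(A,w)=e_z(A)+we_{z-1}(A)$, the difference between the two sides of (a) is

$$
(w-w')\big(e_z(A)^2-e_{z-1}(A)e_{z+1}(A)\big).
$$

The second factor is nonnegative by Newton's inequalities [10].

In (b), both sides vanish unless $1\le z\le L$. For parameters in $(0,1)$, the ratio $\mathbb P(J=z)/\mathbb P(J=z-1)$ equals $e_z/e_{z-1}$ evaluated at the odds. By (a), it is nondecreasing in each parameter. Parameters $0$ and $1$ follow by continuity of both sides. ∎

**Proof of Proposition 1.** Exchanging a confirmed positive into the allocation, or a confirmed negative out of it, never lowers $H$.

Now let $i<l$ be unscreened, with $l$ served and $i$ not. Pair the configurations that agree outside $\{i,l\}$ and have $(Y_i,Y_l)=(1,0)$ and $(0,1)$. They have the same screening results and the same $N$, and the first is at least as likely. If the other served units give $h$ hits, serving $i$ in place of $l$ changes the two hit counts from $(h,h+1)$ to $(h+1,h)$. Configurations with $Y_i=Y_l$ are unaffected. So the replacement dominates, and finitely many such replacements give the priority rule. ∎

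### B.2 Proof of Theorem 1

*Step 1: The preferred status of the omitted unit.* Let $U$ be a set of $m+1$ units. Fix a priority list consisting of the units outside $U$ and one vacant position $j$. For $x\in U$, let $\pi_x$ be the policy that screens $U\setminus\{x\}$, puts $x$ in position $j$, and applies the priority rule.

Condition on the statuses outside $U$ and on $\sum_{i\in U}Y_i=t$. Let $y_1,y_2,\dots$ be the statuses along the list, extended by zeros. With $z$ screened positives, the number of hits is

$$
\min(z,k)+\sum_{l\le k-z}y_l .
$$

Under $\pi_x$ we have $z=t-Y_x$ and $y_j=Y_x$. If $t=0$ or $t=m+1$, all the policies $\pi_x$ give the same hits. For $1\le t\le m$, the hits equal $H^1$ if $Y_x=1$ and $H^0$ if $Y_x=0$, and these two numbers do not depend on $x$. With $t^*=k-j+1$,

$$
H^1-H^0=
\begin{cases}
y_{k-t+1}\ge0, & t<t^*,\\
0, & t=t^*,\\
y_{k-t+1}-1\le0, & t^*<t\le k,\\
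0, & t>k.
\end{cases} \tag{2}
$$

The conditioning fixes $N$, so the factor $g$ cancels from (1). The conditional probability that $Y_x=1$ is

$$
\rho_x(t)=\frac{w_x\,e_{t-1}(U\setminus\{x\})}{e_t(U)}.
$$

For distinct $x,x'\in U$, configurations in which both are positive cancel in the difference, which gives

$$
\rho_x(t)-\rho_{x'}(t)=(w_x-w_{x'})\,\frac{e_{t-1}(U\setminus\{x,x'\})}{e_t(U)}. \tag{3}
$$

*Step 2: A dominating exchange.* Suppose $a<b<c$, with $a,c\in S$ and $b\notin S$. Take $U=S\cup\{b\}$, and use the rank-ordered list of units outside $S$, with $j$ the position of $b$. Then $\pi_b$ is the policy of $S$. For $1\le t\le m$, define

$$
R(t)=\frac{e_{t-1}(S\setminus\{c\})}{e_{t-1}(S\setminus\{a\})}.
$$

Both sets have $m-1$ members, so the numerator and denominator are positive. By Lemma 1(a) with $A=S\setminus\{a,c\}$, the function $R$ is nondecreasing.

Let $\tau$ be the point of $\{1,\dots,m\}$ nearest to $t^*$. Choose $\gamma\in[0,1]$ with

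$$
\gamma\,(w_a-w_b)=(1-\gamma)(w_b-w_c)\,R(\tau).
$$

This is possible because both weight differences are nonnegative. By (3),

$$
\gamma\rho_a(t)+(1-\gamma)\rho_c(t)-\rho_b(t)
=(1-\gamma)(w_b-w_c)\,\frac{e_{t-1}(S\setminus\{a\})}{e_t(U)}\,\big(R(\tau)-R(t)\big).
$$

For $1\le t\le m$, this is nonnegative when $t<t^*$ and nonpositive when $t>t^*$.

By (2), the lottery that uses $\pi_a$ with probability $\gamma$ and $\pi_c$ otherwise therefore puts at least as much conditional probability as $\pi_b$ on the larger of $H^0$ and $H^1$. Summing over the conditioning events with $N=\nu$ shows that it dominates $\pi_b$. By Proposition 1, reordering the lists of $\pi_a$ and $\pi_c$ by rank preserves this dominance.

Thus $S$ is dominated by a lottery between $U\setminus\{a\}$ and $U\setminus\{c\}$, whose probabilities involve neither $g$ nor $u$.

*Step 3: Reaching a band at the margin.* If $S$ is not a band, apply Step 2 with $a=\min S$, $c=\max S$ and $b$ the first missing rank between them. Both resulting sets have a smaller difference between their largest and smallest elements. By induction on this difference, $S$ is dominated by a lottery over bands.

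To compare $B_i$ and $B_{i+1}$, apply Step 1 with $U=\{i+1,\dots,i+m+1\}$. The omitted unit has list position $i+1$, so $t^*=k-i$. The band $B_{i+1}$ omits the unit with the larger weight, and hence with the larger $\rho_x(t)$, by (3). It follows from (2) that:

- if $i+m<k$, then $t^*>m$ and $B_{i+1}$ dominates $B_i$;
- if $i+1\ge k$, then $t^*\le1$ and $B_i$ dominates $B_{i+1}$.

Every band is therefore dominated by one containing $k$.

Finally, Proposition 1 and averaging show that every randomized policy is dominated by a lottery over these bands. This proves Corollary 1. For fixed $g$ and $u$, the best of these bands is at least as good as every such lottery, which completes the proof of Theorem 1. ∎

### B.3 Proof of Theorem 2

For $\lambda,p\in[0,1]$, define

$$
\begin{aligned}
C_\lambda(p)&=\mathbb E(Q_p-\lambda)^+=\int\big(p(1-\lambda)f_1-(1-p)\lambda f_0\big)^+d\zeta,\\
D_\lambda(p)&=\mathbb E(\lambda-Q_p)^+=\int\big((1-p)\lambda f_0-p(1-\lambda)f_1\big)^+d\zeta.
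\end{aligned} \tag{4}
$$

Both functions take values in $[0,1]$ and are convex in $p$. The first is nondecreasing in $p$, the second is nonincreasing, and $C_\lambda(p)-D_\lambda(p)=p-\lambda$. Put

$$
K(x,\lambda)=\lambda\beta+\int_0^{x+\alpha}C_\lambda(\mu^\downarrow(r))\,dr-\int_0^xD_\lambda(\mu^\downarrow(r))\,dr .
$$

Serving a mass $\beta-x$ within the band yields at most $\lambda(\beta-x)+\int_x^{x+\alpha}C_\lambda(\mu^\downarrow)$, for each $\lambda$. Equality holds when the highest posteriors are served and $\lambda$ is their cutoff. Adding the value $\int_0^x\mu^\downarrow$ of direct allocation gives

$$
\bar V(x)=\min_{\lambda\in[0,1]}K(x,\lambda).
$$

Each $K(\cdot,\lambda)$ is concave and 1-Lipschitz, and hence so is $\bar V$.

Now take any policy, and assume without loss that it spends both budgets. Let $S$ be the indicator of screening, let $A$ be the indicator of allocation without screening, and put $x=\mathbb EA$. Then $0\le x\le1-\alpha$ and $0\le\beta-x\le\alpha$, so $x\in I$. For every $\lambda$, the value of the policy is at most

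$$
\lambda\beta+\mathbb E[A(\mu-\lambda)]+\mathbb E[S\,C_\lambda(\mu)]
=\lambda\beta+\mathbb E[(A+S)\,C_\lambda(\mu)]+\mathbb E[A\cdot(-D_\lambda(\mu))].
$$

The indicators $A+S$ and $A$ have means $x+\alpha$ and $x$, and each multiplies a nondecreasing function of $\mu$. Each expectation is largest when its indicator selects the highest risks. So the value is at most $K(x,\lambda)$ for all $\lambda$, and hence at most $\bar V(x)$. ∎

### B.4 Proof of Theorem 3

Let $J(t)=\#\{i:P_i>t\}$. As in [2, Section 4.2], the expected sum of the $k$ largest posteriors is

$$
V=\int_0^1\mathbb E\min(k,J(t))\,dt. \tag{5}
$$

Split the units into a background and a foreground, with independent counts $J_0(t)$ and $J_1(t)$. Put $d_j(t)=\mathbb P(J_0(t)\le k-j)$, which is nondecreasing in $t$ and nonincreasing in $j$. Then

$$
V=V_0+\int_0^1\sum_{j\ge1}\mathbb P(J_1(t)\ge j)\,d_j(t)\,dt, \tag{6}
$$

where $V_0$ depends only on the background.

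**Part (i).** Let $a<b<c$ belong to a group whose test is conclusive with probability $\eta$, and fix all other screening decisions. Write $V_{ac}$ for the value when exactly $a$ and $c$ among these three are screened, and define $V_{ab}$ and $V_{bc}$ likewise. We prove that

$$
V_{ac}\le\max(V_{ab},V_{bc}). \tag{7}
$$

This suffices. Starting from an optimal policy, (7) lets us shorten the span of any such group's screening set that is not a band, without loss and without changing the other groups.

If $\eta=0$ or two of the three risks coincide, (7) is immediate. Assume then that $\eta>0$ and $\mu_a>p>\mu_c$, where $p=\mu_b$.

*Step 1: Comparing two units.* Put two of the three units in the foreground, with risks $x>y$. The background contains the third, which is screened. Denote its functions in (6) by $\tilde d_j$.

Let $\Delta(x,y)$ be the value of screening only the first foreground unit, minus the value of screening only the second. An inconclusive test gives the same posteriors in both cases, so (6) yields

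$$
\frac{\Delta(x,y)}\eta=(x-y)\int_0^y\tilde d_2-\int_y^x\big((1-x)\tilde d_1+y\tilde d_2\big)+(x-y)\int_x^1\tilde d_1 .
$$

Writing $\bar d_j$ for the average of $\tilde d_j$ over $[y,x]$, this becomes

$$
\frac{\Delta(x,y)}{\eta(x-y)}=\int_0^y(\tilde d_2-\bar d_2)+\int_x^1(\tilde d_1-\bar d_1). \tag{8}
$$

Define

$$
\Psi=\int_0^p\big(\tilde d_2(t)-\tilde d_2(p)\big)\,dt+\int_p^1\big(\tilde d_1(t)-\tilde d_1(p)\big)\,dt.
$$

Its first integrand is nonpositive and its second is nonnegative. If $y=p$, then $\bar d_j\ge\tilde d_j(p)$, so (8) is at most $\Psi$. If $x=p$, then $\bar d_j\le\tilde d_j(p)$, so (8) is at least $\Psi$. Indexing $\Psi$ by the third unit, we obtain

$$
V_{ac}-V_{bc}\le\eta(\mu_a-p)\Psi_c,\qquad V_{ab}-V_{ac}\ge\eta(p-\mu_c)\Psi_a. \tag{9}
$$

*Step 2: Removing the third unit.* Let $d_j$ refer to the background without $a$, $b$ and $c$. If the third unit has risk $z$, then

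$$
\tilde d_j=(1-G_z)\,d_j+G_z\,d_{j+1},\qquad G_z(t)=\eta z+(1-\eta)\mathbf 1\{z>t\}\quad(0\le t<1).
$$

Define the nonnegative numbers

$$
A_j=\int_p^1\big(d_j(t)-d_j(p)\big)\,dt,\qquad L_j=\int_0^p\big(d_j(p)-d_j(t)\big)\,dt,
$$

and the affine function

$$
\Lambda(r)=(1-r)(A_1-L_2)+r(A_2-L_3).
$$

Put $r_c=G_{\mu_c}(p)$ and $r_a=G_{\mu_a}(p)$, so that $0\le r_c<r_a\le1$. For all $t\in[0,1)$ we have $G_{\mu_c}(t)\ge r_c$ and $G_{\mu_a}(t)\le r_a$, with equality at $t=p$. Since $d_{j+1}\le d_j$, it follows that

$$
\Psi_c\le\Lambda(r_c),\qquad\Psi_a\ge\Lambda(r_a). \tag{10}
$$

*Step 3: A cross inequality.* We claim that

$$
A_2L_2\ge A_1L_3. \tag{11}
$$

The count $J_0(t)$ is a sum of independent Bernoulli variables with parameters $r_i(t)=\mathbb P(P_i>t)$. Fix $t'<p<t$. Changing these parameters one at a time gives

$$
\begin{aligned}
d_j(t)-d_j(p)&=\sum_i\big(r_i(p)-r_i(t)\big)\,\mathbb P(Z_i=k-j),\\
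d_j(p)-d_j(t')&=\sum_l\big(r_l(t')-r_l(p)\big)\,\mathbb P(Z'_l=k-j).
\end{aligned}
$$

Here $Z_i$ is a Bernoulli sum that omits coordinate $i$ and whose other parameters are at most their values at $p$. Similarly, $Z'_l$ omits coordinate $l$, and its other parameters are at least their values at $p$. Neither depends on $j$.

Regard $Z_i$ as having parameter $0$ in coordinate $i$, and $Z'_l+1$ as having parameter $1$ in coordinate $l$. The two parameter vectors are then ordered coordinatewise. Lemma 1(b) with $z=k-1$ gives

$$
\mathbb P(Z_i=k-2)\,\mathbb P(Z'_l=k-2)\ge\mathbb P(Z_i=k-1)\,\mathbb P(Z'_l=k-3).
$$

Multiplying by the nonnegative coefficients, summing over $i$ and $l$, and integrating over $t$ and $t'$ proves (11).

Suppose now that (7) fails. By (9) and (10), $\Lambda(r_c)>0>\Lambda(r_a)$. Since $\Lambda$ is affine and $r_c<r_a$, we get $\Lambda(0)>0>\Lambda(1)$. That is, $A_1>L_2\ge0$ and $L_3>A_2\ge0$, which contradicts (11).

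**Part (ii).** If the test is not a verification test, the support of $Q_{1/2}$ contains a point $\theta\in(0,1)$ other than $1/2$.

Suppose first that $\theta>1/2$, and set $\theta_2=\theta$. Since $Q_{1/2}$ is nonconstant with mean $1/2$, there is a $\theta_1\in(0,1/2)$ with $D_{\theta_1}(1/2)>0$. Choose $\varepsilon>0$ so that $p_\pm=1/2\pm\varepsilon$ lie in $(\theta_1,\theta_2)$.

The function $D_{\theta_1}$ is convex, nonincreasing, positive at $1/2$ and zero at $1$. Hence $D_{\theta_1}(p_-)>D_{\theta_1}(p_+)$.

Consider the observations whose posterior from prior $1/2$ is sufficiently close to $\theta_2$. They have positive probability. For each of them, the affine function of $p$ inside $C_{\theta_2}$ in (4) is negative at $p_-$ and positive at $p_+$. Therefore

$$
C_{\theta_2}(1/2)<\tfrac12\big(C_{\theta_2}(p_-)+C_{\theta_2}(p_+)\big).
$$

By monotonicity, this also gives $C_{\theta_2}(p_-)<C_{\theta_2}(p_+)$. We can thus choose $\omega\in(0,1)$ so that $\Gamma=\omega D_{\theta_1}+(1-\omega)C_{\theta_2}$ satisfies

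$$
\Gamma(p_-)=\Gamma(p_+)>\Gamma(1/2). \tag{12}
$$

If $\theta<1/2$, set $\theta_1=\theta$ and choose $\theta_2\in(1/2,1)$ with $C_{\theta_2}(1/2)>0$. The same argument, with the roles of $C$ and $D$ exchanged and using $C_{\theta_2}(0)=0$, gives (12).

For large $M$, let $k=M+3$ and form three groups.

1. Three units with risks $p_+$, $1/2$ and $p_-$ use the given test. Two of them are screened.
2. $M$ units with risk $1/2$ use a perfect test. All of them are screened.
3. There are $k$ units with risk $\theta_1$ and $\lfloor M/2-\Phi^{-1}(\omega)\sqrt M/2\rfloor$ units with risk $\theta_2$. None of them is screened.

Apply (6) with the first group as the foreground. For $j=1,2,3$, the function $d_j$ is $0$ below $\theta_1$ and $1$ above $\theta_2$. Between these points it is constant, and the constant tends to $\omega$ by the central limit theorem. Hence

$$
V=V_0+\sum_{i\text{ in group 1}}\mathbb E\big[\omega(P_i-\theta_1)^++(1-\omega)(P_i-\theta_2)^+\big]+o(1).
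$$

Screening a unit of risk $p\in(\theta_1,\theta_2)$ raises its summand by $\Gamma(p)$. By (12), for large $M$ the unique optimum screens the two outer units of the first group. ∎

### B.5 Proof of Theorem 4

*Step 1: Reduction to one band.* Take a sequential policy that spends both budgets. Let $s_i$ be the probability that it screens $i$, and let $a_i$ be the probability that it serves $i$ unscreened. Both events are determined by the other units' observations and the policy's randomness. They are therefore independent of the status and the observation of unit $i$.

Put $x=\sum_ia_i\in[0,n-m]$. As in Appendix B.3, for each $\lambda\in[0,1]$,

$$
\begin{aligned}
\mathbb EH-\lambda k&\le\sum_i\big(a_i(\mu_i-\lambda)+s_iC_\lambda(\mu_i)\big)\\
&\le\int_0^{x+m}C_\lambda(\mu_{\lceil r\rceil})\,dr-\int_0^xD_\lambda(\mu_{\lceil r\rceil})\,dr .
\end{aligned}
$$

The last expression is 1-Lipschitz in $x$. Let $j$ be an integer nearest to $x$, and let $P_i$ and $J(t)$ refer to screening $B_j$. At $x=j$, the expression equals

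$$
\sum_{i\le j}(\mu_i-\lambda)+\sum_{i\in B_j}C_\lambda(\mu_i)\le\sum_i\mathbb E(P_i-\lambda)^+=\int_\lambda^1\mathbb EJ(t)\,dt.
$$

Since $\mathbb EJ(t)$ is nonincreasing, minimizing over $\lambda$ gives $\mathbb EH\le\frac12+\int_0^1\min(k,\mathbb EJ(t))\,dt$. By (5),

$$
\mathbb EH-V(B_j)\le\frac12+\int_0^1\ell(t)\,dt,\qquad\ell=\min(k,\mathbb EJ)-\mathbb E\min(k,J). \tag{13}
$$

For each $t$, the count $J$ is a constant plus a sum of $m$ independent Bernoulli variables.

*Step 2: Arbitrary tests.* We have

$$
\ell\le\mathbb E(\mathbb EJ-J)^+=\tfrac12\,\mathbb E|J-\mathbb EJ|.
$$

Let $\sigma^2=\operatorname{Var}J\le m/4$. If $\sigma=0$, then $\ell=0$.

Otherwise we use Goldstein's theorem [11]: for independent centered variables $X_i$ with total variance $\sigma^2$, the Wasserstein-1 distance between $\sigma^{-1}\sum_iX_i$ and a standard normal is at most $\sigma^{-3}\sum_i\mathbb E|X_i|^3$. Here $|X_i|\le1$, so this distance is at most $1/\sigma$. Thus $\mathbb E|J-\mathbb EJ|\le\sigma\sqrt{2/\pi}+1$, and

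$$
\ell\le\sqrt{m/(8\pi)}+\tfrac12.
$$

With (13), this proves the first bound.

*Step 3: Smooth posteriors.* Let $q(t)=\mathbb P(J(t)>k)$, and let $J_{-i}$ be the count without unit $i$. From $\min(k,\mathbb EJ)\le qk+(1-q)\mathbb EJ$, we get

$$
\ell\le\operatorname{Cov}\big(J,\mathbf 1\{J>k\}\big)=\sum_{i\in B_j}G_{\mu_i}(1-G_{\mu_i})\,\mathbb P(J_{-i}=k).
$$

Away from the finitely many unscreened risks, $q$ is locally a multilinear function of the $G_{\mu_i}$. Differentiating it, as in the Margulis–Russo formula, gives almost everywhere

$$
-q'=\sum_{i\in B_j}(-G'_{\mu_i})\,\mathbb P(J_{-i}=k)\ge\kappa\,\ell .
$$

The function $q$ is nonincreasing with values in $[0,1]$, so $\int_0^1(-q')\le1$. With (13), this proves the second bound.

*Step 4: Gaussian tests.* At observation $o$, write $\Phi_y=\Phi(o-\delta y)$ and $\varphi_y=\varphi(o-\delta y)$. Under prior $p$, the observation has distribution function $F=(1-p)\Phi_0+p\Phi_1$ and density $F'=(1-p)\varphi_0+p\varphi_1$. Moreover,

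$$
F(1-F)=(1-p)\Phi_0(1-\Phi_0)+p\,\Phi_1(1-\Phi_1)+p(1-p)(\Phi_0-\Phi_1)^2 .
$$

The Gaussian tail bound $\Phi(-|z|)\le\sqrt{\pi/2}\,\varphi(z)$ shows that the first two terms sum to at most $\sqrt{\pi/2}\,F'$.

For $o\notin[0,\delta]$, the same bound gives $\Phi_0-\Phi_1\le\sqrt{\pi/2}\max(\varphi_0,\varphi_1)$. For $o\in[0,\delta]$, we have $\max(\varphi_0,\varphi_1)\ge\varphi(\delta/2)$. As $0\le\Phi_0-\Phi_1\le1$, in both cases

$$
(\Phi_0-\Phi_1)^2\le\sqrt{2\pi}\,e^{\delta^2/8}\max(\varphi_0,\varphi_1).
$$

Since $p(1-p)\max(\varphi_0,\varphi_1)\le F'$ and $\sqrt{\pi/2}+\sqrt{2\pi}<4$, we obtain $F(1-F)\le4e^{\delta^2/8}F'$.

The posterior is a smooth increasing function of $o$, with derivative $\delta Q_p(1-Q_p)\le\delta/4$. At corresponding points $G_p=1-F$, so

$$
-G_p'\ge\frac{4F'}\delta\ge\frac{G_p(1-G_p)}{\delta e^{\delta^2/8}}.
$$

The third bound now follows from the second. ∎

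### B.6 Proof of Proposition 2

A unit of risk $1/2$ tests positive with probability $\rho=(s+f)/2$. Its two possible posteriors satisfy

$$
0<\theta_1=\frac{1-s}{2-s-f}<\frac12<\theta_2=\frac s{s+f}<1.
$$

Let $M$ be large and let $r=\lfloor\varepsilon\sqrt M\rfloor$, for a small fixed $\varepsilon>0$. Take $r$ units of risk $\theta_2$, then $M+r$ of risk $1/2$, then $r$ of risk $\theta_1$. Set $m=M+2r$ and $k=\lfloor\rho M\rfloor$. Every band screens all the middle units and omits $r$ outer units. Let $S^*$ instead omit $r$ middle units.

Apply (6), taking as background the $M$ middle units in $S^*$. These are screened under $S^*$ and under every band. For $j\le3r$ and large $M$, the function $d_j$ is $0$ below $\theta_1$ and $1$ above $\theta_2$. Between these points, the Berry–Esseen theorem gives

$$
d_j=\mathbb P\big(\mathrm{Bin}(M,\rho)\le k-j\big)=\tfrac12+O(r/\sqrt M),
$$

with a constant depending only on the test. So for $S^*$ and for every band,

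$$
V=V_0+\sum_{i\text{ in the foreground}}\mathbb E\,\psi(P_i)+O(r^2/\sqrt M),\qquad\psi(x)=\tfrac12(x-\theta_1)^++\tfrac12(x-\theta_2)^+ .
$$

Screening a middle unit does not change its summand, because $\psi$ is affine on $[\theta_1,\theta_2]$. Screening an outer unit raises its summand by at least a constant $c_0>0$, because its two posteriors lie on opposite sides of a kink of the convex function $\psi$. Hence

$$
V(S^*)-V_{\rm band}\ge c_0r-O(r^2/\sqrt M).
$$

For small enough $\varepsilon$ and all large $M$, this is at least $c\sqrt m$ with $c>0$. ∎
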